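\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\e{\varepsilon}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mQ{{\mathbb Q}}
\def\mR{{\mathbb R}}
\def\mT{{\mathbb T}}
\def\cD{{\mathcal D}}
\def\cF{{\mathcal F}}
\def\cX{{\mathcal X}}
\def\sm{{\mathsf m}^\varepsilon}
\allowdisplaybreaks

\title[Chaos in multiscale stochastic dynamical systems]{Chaos and the Breakdown of Slow Manifold Reduction for Multiscale Stochastic Dynamical Systems on Compact Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it AMS Subject Classification:} 37H15, 60H10, 37D10, 70K70, 60G35}
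\thanks{{\it Keywords:} Multiscale systems, Lyapunov exponents, random invariant manifolds, multiplicative noise, nonlinear filtering.}

\begin{document}

\begin{abstract}
We study smooth slow-fast stochastic systems whose slow variable lies on a torus and whose fast variable lies on a compact manifold of dimension at least two, under nondegeneracy assumptions on the noise and the coupling. Let $\kappa_*$ be the smallest critical moment of the linearized fast flows. First, we prove that for $\kappa_*<1$ the top Lyapunov exponent is $\e^{\kappa_*-1+o(1)}$. It thus tends to $+\infty$, even when the fast equation and the averaged equation both have negative exponents. For $\kappa_*>1$ it stays bounded and is governed by the averaged equation. The first alternative always holds when the fast manifold has positive first Betti number. Second, under this alternative and for small $\e$, a filter with a noisy Lipschitz sensor cannot recover the slow variable even if the driving noises are known. If there is one slow variable, no measurable random graph carries the stationary solution. Last, an example shows that the reduction theorem for additive noise does not extend to multiplicative noise.
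\end{abstract}

\maketitle

\section{Introduction}

Let $\mT^d=(\mR/2\pi\mathbb Z)^d$, and let $M$ be a compact connected Riemannian manifold without boundary, of dimension $m\geq2$. On $\mT^d\times M$ take the slow-fast system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
dx=F(x,y)\,dt+\sigma\,dW_1,\\[1ex]
dy=\frac1\e G(x,y)\,dt+\frac1{\sqrt\e}\sum_iV_i(y)\circ dW_2^i .
\end{array}\right.
\end{equation}
The coefficients are smooth, $\sigma$ is a nonzero real number, $W_1,W_2$ are independent finite dimensional Brownian motions, and $\e>0$ is small.

There are two classical ways to reduce such a system. Averaging replaces $F$ by its mean $\bar F(x)$ over the fast equilibrium. Slow manifold reduction looks for an attracting invariant random graph $y=H(\omega,x)$, and so describes all the solutions driven by the same noise at once. Such graphs were constructed by Schmalfu{\ss}--Schneider \cite{SS} and Fu--Liu--Duan \cite{FLD}. Both reductions are used in nonlinear filtering: see \cite{INPY,BNP} for the first and \cite{QZD} for the second.

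Our starting point is the work of Qiao \cite{Q}, who constructed the graph and a reduced filter in Hilbert spaces. There the noise is additive and the fast drift contracts uniformly. That paper ends by asking for a similar reduction under other noises, in particular multiplicative ones. With such noise one can only expect contraction on average. The natural substitute for uniform contraction is a negative Lyapunov exponent of the fast equation, as in synchronization by noise \cite{FGS}. This raises a basic question: when does a slow-fast stochastic flow have the stability properties of its reduction?

We answer it under the nondegeneracy hypotheses $(\mathbf H_1)$--$(\mathbf H_3)$ of Section \ref{fra}, apart from one critical case. Let $\Phi_t$ be the derivative of the fast flow with $x$ frozen and $\e=1$, and put
$$
\Lambda_x(p)=\lim_{t\to\infty}\tfrac1t\log\mE\|\Phi_t\|^p\ \ (p\geq0),\qquad
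\kappa(x)=\max\{p\geq0:\Lambda_x(p)=0\},\qquad \kappa_*=\min_x\kappa(x).
$$
The fast Lyapunov exponent is negative exactly when $\kappa(x)>0$. Let $\lambda^\e$ be the top Lyapunov exponent of \eqref{sys}. Our main result, Theorem \ref{main}, shows that the relevant threshold is $\kappa_*=1$:
$$
\lambda^\e=\e^{\kappa_*-1+o(1)}\to+\infty\quad\text{if }\kappa_*<1,\qquad\qquad
\lambda^\e=O(1)\quad\text{if }\kappa_*>1 .
$$
In the second case the limit points of $\lambda^\e$ lie between the extreme exponents of the averaged equation. If $M$ has positive first Betti number, the first case is automatic. Hence \emph{every nondegenerate system \eqref{sys} with $M=\mT^m$, $m\geq2$, is chaotic for small $\e$.} In Example \ref{ex1} the fast and averaged exponents are both negative, yet $\e^{1/3}\lambda^\e$ has a positive limit. This example can be written so that all the hypotheses of the reduction theorem of \cite{Q} hold, except that the fast noise is multiplicative, and the conclusion of that theorem fails.

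The closest earlier results are linear. Derrida--Hilhorst \cite{DH} predicted a fractional power law for the Lyapunov exponent of a family of independent positive $2\times2$ matrices. It was proved by Genovese--Giacomin--Greenblatt \cite{GGG}, and a continuous time version was solved in \cite{CGG}. In those models the sign of the exponent comes from the positivity of the entries. Here the coupling has arbitrary signs, the dimensions are arbitrary, and the cocycle is generated by a nonlinear flow. De Simoi--Liverani--Poquet--Volk \cite{DLPV} found a positive slow exponent at a sink of the averaged equation, for maps whose fast motion is uniformly expanding. Other mechanisms that give positive exponents for stochastic equations are treated in \cite{BBP,CE}. We know of no earlier theorem in which scale separation and the topology of the fast space force chaos.

The mechanism is as follows, for $d=1$ and $0<\kappa<1$. The fast flow contracts typical vectors. About $\e^{\kappa-1}$ times per unit time, however, it stretches a vector by a factor $1/\e$. Such a burst multiplies the slow perturbation by a factor $1+u$. The burst is long enough to forget its sign, so the intensity of $u$ is proportional to $|u|^{-1-\kappa}du$, and
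$$
\int_\mR\log|1+u|\,\frac{du}{|u|^{1+\kappa}}=\frac\pi\kappa\cot\frac{\pi\kappa}2>0 .
$$
The proof borrows several ideas. Power tails of affine recursions go back to Kesten \cite{K} and Goldie \cite{G}, and their study by Mellin transforms to \cite{CLNP} (see also \cite{GGG}). The use of a dual series for sums along such recursions, and the symmetry of tails in the absence of an invariant cone, appear in Guivarc'h--Le Page \cite{GL1,GL2}. Topological obstructions to moment stability are studied in \cite{ER}.

Section \ref{pre} recalls facts on random dynamical systems, and Section \ref{fra} gives the hypotheses. The main theorem is proved in Section \ref{lya}. Its consequences for slow manifolds and filters are in Section \ref{fil}, examples are in Section \ref{exa}, and conclusions are in Section \ref{con}. Two auxiliary results are proved in Section \ref{app}.

Below, $c$ and $C$ are positive constants, independent of $\e$, that may vary from line to line.

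\section{Preliminaries}\label{pre}

This section fixes notation and states a result from smooth ergodic theory.

\subsection{Notation and terminology}
$SM$ is the unit tangent bundle of $M$, and $T^\circ M$ is the bundle of nonzero tangent vectors. For a vector field $V$ on $M$, $\hat V$ is the vector field on $T^\circ M$ that generates the derivative of the flow of $V$. Subscripts $x,y$ on $F,G$ denote derivatives. We write $A\asymp B$ for $cB\leq A\leq CB$.

\subsection{Random dynamical systems (\cite{A})}
Let $(\Omega,\cF,\mP,\theta_t)$ be the two-sided Wiener space of $(W_1,W_2)$. System \eqref{sys} generates a cocycle $\varphi^\e(t,\omega)$ of diffeomorphisms. The $V_i$ will span $TM$, so there is a unique invariant probability $\mu^\e$, and it has a smooth positive density. The top Lyapunov exponent is the $\mP\otimes\mu^\e$-a.e.\ limit
$$
\lambda^\e=\lim_{t\to\infty}t^{-1}\log\|D\varphi^\e(t,\omega)(z)\|.
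$$
The sample measures are the weak limits $\mu^\e_\omega=\lim_{t\to\infty}\varphi^\e(t,\theta_{-t}\omega)_*\mu^\e$. The probability $\mathbf P(d\omega,dz)=\mP(d\omega)\mu_\omega^\e(dz)$ is invariant under the skew product. It is the joint law of the noise and the stationary solution at time $0$.

\subsection{Random invariant manifolds}
\begin{definition}
A \emph{measurable slow manifold} is a measurable map $H:\Omega\times\mT^d\to M$ such that, almost surely, $\mu^\e_\omega$ is carried by the graph of $H(\omega,\cdot)$.
\end{definition}

By the definition of $\mu^\e_\omega$, every continuous random graph that attracts solutions in probability is a measurable slow manifold.

The Oseledets unstable space $E^u(\omega,z)$ is invariant, and depends on $\omega$ only through the past. We use the following theorem of Ledrappier--Young. It applies because $\mu^\e$ is absolutely continuous; see also \cite{LQ}, which includes stochastic flows.

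\begin{theorem}[\cite{LY}]\label{ly}
If $\lambda^\e>0$, there is a measurable partition of $\Omega\times\mT^d\times M$ such that $\mathbf P$-almost every element has the following properties. It lies in a set $\{\omega\}\times\mathcal W$, where $\mathcal W$ is an unstable manifold: an immersed $C^1$ submanifold of positive dimension, tangent to $E^u$, any two points of which approach each other exponentially fast as $t\to-\infty$. Its conditional measure is absolutely continuous with respect to the volume of $\mathcal W$.
\end{theorem}

\section{Framework}\label{fra}

In this section we state the hypotheses and the basic properties of the frozen equation
\begin{equation}\label{fro}
dy_t=G(x,y_t)\,dt+\sum_iV_i(y_t)\circ dW_2^i .
\end{equation}
Let $\Phi(t,s):T_{y_s}M\to T_{y_t}M$ be the derivative of its flow, $\Phi_t=\Phi(t,0)$, and $v_t=\Phi_tv/|\Phi_tv|$. We assume the following for every $x\in\mT^d$.

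\begin{enumerate}
\item[$(\mathbf H_1)$] The fields $V_i$ span $T_yM$ at every $y$.
\item[$(\mathbf H_2)$] The diffusion $\Phi_tv$ on $T^\circ M$, with drift $\hat G$ and noise fields $\hat V_i$, satisfies the parabolic H\"ormander condition. For every $v\in SM$ and every nonempty open $O\subset SM$, $\mP(v_t\in O)>0$ for some $t>0$.
\item[$(\mathbf H_3)$] (a) No smooth $U:T^\circ M\to\mR^d$, positively homogeneous of degree one, satisfies $\hat V_iU=0$ for all $i$ and $\hat GU(v)=F_yv$.

\noindent(b) There is no pair of a unit vector $e\in\mR^d$ and a smooth vector field $Y$ with $[V_i,Y]=0$ for all $i$ and $[G,Y]=G_xe$.
\end{enumerate}

\begin{remark}\label{ell}
Hypothesis $(\mathbf H_3)$ excludes couplings that a deterministic change of variables removes from the linearized system. Suppose that the $\hat V_i$ span the tangent spaces of $T^\circ M$. Then $(\mathbf H_1)$ and $(\mathbf H_2)$ hold for every $G$. The equations $\hat V_iU=0$ force $U=0$. The equations $[V_i,Y]=0$ make every $\hat V_i$ tangent to the graph of $Y$, which forces $Y=0$. So $(\mathbf H_3)$ then says only that $F_y(x,\cdot)\not\equiv0$ and $G_x(x,\cdot)e\not\equiv0$. Additive noise is also allowed; see Example \ref{ex2}.
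\end{remark}

For $s\in\mathbb C$ define an operator on $C(SM)$ by $P_s\phi(v)=\mE[|\Phi_1v|^s\phi(v_1)]$. The next theorem is of a standard type (cf.\ \cite{BS}) and is proved in the Appendix.

\begin{theorem}\label{spec}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$.
\begin{enumerate}[(i)]
\item $P_s$ is compact, norm continuous in $(x,s)$ and entire in $s$. As $|\operatorname{Im}s|\to\infty$, $\|P_s\|\to0$, uniformly in $x$ and locally uniformly in $\operatorname{Re}s$.
\item For $p\geq0$, $e^{-n\Lambda_x(p)}P_p^n$ converges exponentially fast to a rank one projection $\psi_p\otimes\nu_p$. Here $\psi_p>0$, $\nu_p$ is a probability with full support, and both are invariant under $v\mapsto-v$. Moreover $\mE|\Phi_tv|^p\asymp e^{t\Lambda_x(p)}|v|^p$. These objects are continuous in $(x,p)$, and the estimates are locally uniform.
\item For real $\tau\ne0$ the spectral radius of $P_{p+i\tau}$ is less than $e^{\Lambda_x(p)}$.
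\item $\Lambda_x$ is analytic and strictly convex, and $\Lambda_x(0)=0\leq\Lambda_x(m)$. With $\lambda(x)=\Lambda_x'(0)$ and $|v|=1$, we have $\mE\log|\Phi_tv|=\lambda(x)t+O(1)$, and $t^{-1/2}(\log|\Phi_tv|-\lambda(x)t)$ has a nondegenerate centred Gaussian limit.
\end{enumerate}
\end{theorem}

Hence $\kappa:\mT^d\to[0,m]$ is continuous. It is positive exactly when $\lambda(x)<0$, and then $\Lambda'_x(\kappa(x))>0$.

\begin{proposition}\label{top}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$. If $M$ has positive first Betti number, then $\kappa(x)<1$ for all $x$.
\end{proposition}
\begin{proof}
Take a closed $1$-form $\varpi$ and a unit speed loop $\gamma$ with $\int_\gamma\varpi\neq0$. The flow of \eqref{fro} is isotopic to the identity, so $\int_\gamma\varpi=\int(P_1^n\varpi)(\dot\gamma(s))\,ds$ for every $n$. As a function on $SM$, $\varpi$ is odd, so $\nu_1(\varpi)=0$. Therefore $\|P_1^n\varpi\|\leq Ce^{(\Lambda_x(1)-c)n}$, and $\Lambda_x(1)\geq c>0$.
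\end{proof}

For fixed $x$ and a unit vector $e\in\mR^d$, write
$$
f=F_y(x,\cdot),\qquad g=G_x(x,\cdot)e,\qquad \eta_t=\int_0^t\Phi(t,s)g(y_s)\,ds .
$$
Thus $\eta_t$ is the derivative of $y_t$ with respect to $x$ in the direction $e$. Hypothesis $(\mathbf H_3)$ is used through the next lemma, also proved in the Appendix.

\begin{lemma}\label{rig}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$, and start $v_t$ and $y_t$ from their invariant laws.
\begin{enumerate}[(a)]
\item No measurable $U:T^\circ M\to\mR^d$, positively homogeneous of degree one, satisfies $U(\Phi_tv_0)=U(v_0)+\int_0^tf(y_s)\Phi_sv_0\,ds$ a.s.\ for each $t$.
\item No measurable vector field $Y$ satisfies $Y(y_t)=\Phi_tY(y_0)+\eta_t$ a.s.\ for each $t$.
\end{enumerate}
\end{lemma}

Finally, let $\bar F(x)$ be the mean of $F(x,\cdot)$ under the invariant law of \eqref{fro}. The averaged equation $d\bar x=\bar F(\bar x)dt+\sigma dW_1$ has a unique invariant law $\bar\mu$, of full support. By the classical averaging principle, the $x$-marginal of $\mu^\e$ converges weakly to $\bar\mu$.

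\section{Lyapunov exponents of the slow-fast system}\label{lya}

This section proves the main theorem. Hypotheses $(\mathbf H_1)$--$(\mathbf H_3)$ are in force throughout.

We measure time in the fast scale, so that $dx=\e F\,dt+\sqrt\e\,\sigma\,dW_1$. A tangent vector $(\delta x,\delta y)$ is represented by $w=(\xi,\zeta)=(\delta x,\e\,\delta y)$, with $|w|^2=|\xi|^2+|\zeta|^2$. It solves
\begin{equation}\label{tan}
d\xi=(F_y\zeta+\e F_x\xi)\,dt,\qquad
D\zeta=(\nabla_\zeta G+\e G_x\xi)\,dt+\sum_i\nabla_\zeta V_i\circ dW_2^i ,
\end{equation}
where $D$ is the covariant differential. For $\e=0$, $x$ is frozen and the propagator is
$$
\Psi(t,s)(\xi,\zeta)=\Big(\xi+\int_s^tf(y_r)\Phi(r,s)\zeta\,dr,\ \Phi(t,s)\zeta\Big).
$$

\subsection{The frozen system}

Suppose that $\kappa=\kappa(x)>0$, and set
$$
Z_t=\int_t^\infty f(y_s)\Phi(s,t)\,ds,\qquad S_t=\int_0^tf(y_s)\eta_s\,ds,\qquad \Sigma_t=S_t+Z_t\eta_t .
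$$
The variables $N_j=\sup_{j\leq s\leq t\leq j+1}\|\Phi(t,s)\|$ have bounded conditional moments of every order, given the past $\cF_j$. Let $0<p\leq1$ and $p<\kappa$. Split the integrals into unit intervals, and use Theorem \ref{spec}(ii) and the subadditivity of $r\mapsto r^p$. For $T\geq1$ this gives
\begin{equation}\label{mom}
\begin{gathered}
\mE\sup_{t\geq0}\|\Psi(t,0)\|^p+\mE\|Z_0\|^p+\mE|\eta_T|^p+\mE|Z_T\eta_T|^p\leq C,\\
\mE\sup_{t\leq T}(|S_t|+|\eta_t|)^p\leq CT .
\end{gathered}
\end{equation}
The constants are locally uniform in $(x,p)$. The same estimates show that the tail of the integral defining $Z_0$ is uniformly small. Hence $Z_0v$ and $\inf_{t\geq0}|\Psi(t,0)w|$ are continuous in probability with respect to $x$ and the initial data.

\begin{lemma}\label{non}
If $\kappa(x)>0$ and $v\neq0$, then $Z_0v$ is not almost surely constant.
\end{lemma}
\begin{proof}
The set of $v\in SM$ for which it is constant is closed. We have
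\begin{equation}\label{rec}
Z_0v=\int_0^tf(y_s)\Phi_sv\,ds+Z_t\Phi_tv .
\end{equation}
By the Markov property, $v_t$ a.s.\ belongs to this set whenever $v$ does. By $(\mathbf H_2)$ the set is empty or equal to $SM$. In the second case $U(v)=-Z_0v$ contradicts Lemma \ref{rig}(a).
\end{proof}

For the rest of this subsection, $\kappa(x)$ ranges over a compact interval $J\subset(0,1)$, and constants may depend on $J$. Extend $\psi=\psi_\kappa$ homogeneously, so that $\psi(v)=\lim_n\mE|\Phi_nv|^\kappa$ on $TM$. Then
\begin{equation}\label{psi}
\psi(v)\asymp|v|^\kappa,\qquad \mE\psi(\Phi_nv)=\psi(v),\qquad |\psi(v)-\psi(v')|\leq\psi(v-v') .
\end{equation}
Call $\chi\in C^3(\mR^d)$ \emph{admissible} if $\chi(0)=0$ and
$$
\|\chi\|_*:=\max_{1\leq j\leq3}\sup_u(1+|u|)^j|\nabla^j\chi(u)|<\infty .
$$
Such a function satisfies $|\chi(u)-\chi(u')|\leq C_p\|\chi\|_*|u-u'|^p$ for every $p\in(0,1]$. For $0<\operatorname{Re}s<1$ put
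$$
\chi_s(u)=\int_0^\infty\chi(ru)\,r^{-1-s}dr,\qquad \chi^{\rm ev}(u)=\tfrac12\big(\chi_\kappa(u)+\chi_\kappa(-u)\big).
$$

\begin{lemma}\label{tail}
There are $\delta_0\in(0,1-\max J)$ and a continuous function $\Gamma_0(x)>0$ with the following property. For each admissible $\chi$ there is a number $\Gamma(\chi)$, depending on $x$, such that
\begin{gather}
|\mE\chi(Z_0v)-\Gamma(\chi)\psi(v)|\leq C\|\chi\|_*|v|^{\kappa+\delta_0},\qquad v\in TM,\label{t1}\\
\Gamma_0\min_{|u|=1}\chi^{\rm ev}(u)\leq\Gamma(\chi)\leq\Gamma_0\max_{|u|=1}\chi^{\rm ev}(u).\label{t2}
\end{gather}
\end{lemma}
\begin{proof}
Two integrations by parts give $\chi_s=s^{-2}\big((u\cdot\nabla)^2\chi\big)_s$. The function $(u\cdot\nabla)^2\chi$ is bounded and Lipschitz. So, locally uniformly in $\operatorname{Re}s\in(0,1)$,
$$
|\chi_s(u)-\chi_s(u')|\leq C\|\chi\|_*|s|^{-2}|u-u'|^{\operatorname{Re}s}.
$$
For $v\in SM$ put $q_s(v)=\mE[\chi_s(Z_0v)-\chi_s(Z_1\Phi_1v)]$. By \eqref{rec} the two arguments differ by at most $CN_0$. Thus $s\mapsto q_s\in C(SM)$ is analytic on $0<\operatorname{Re}s<1$, and $\|q_s\|\leq C\|\chi\|_*|s|^{-2}$. For $0<\operatorname{Re}s<\kappa$, the Mellin transform
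$$
m_s(v)=\int_0^\infty\mE\chi(rZ_0v)\,r^{-1-s}dr=\mE\chi_s(Z_0v)
$$
converges absolutely by \eqref{mom}. The Markov property gives $m_s=P_sm_s+q_s$.

Theorem \ref{spec} and compactness in $x$ provide a small $\delta_0>0$ with the following properties. On the strip $|\operatorname{Re}s-\kappa|\leq\delta_0$, the only singularity of $(I-P_s)^{-1}$ is a simple pole at $\kappa$, with residue $-\psi\otimes\nu_\kappa/\Lambda_x'(\kappa)$. This inverse is uniformly bounded outside any fixed neighbourhood of the pole. Mellin inversion gives
$$
\mE\chi(rZ_0v)=\frac1{2\pi i}\int_{\operatorname{Re}s=\kappa-\delta_0}r^s\big((I-P_s)^{-1}q_s\big)(v)\,ds .
$$
Moving the line to $\operatorname{Re}s=\kappa+\delta_0$ proves \eqref{t1}, with $\Gamma(\chi)=\nu_\kappa(q_\kappa)/\Lambda_x'(\kappa)$.

The functional $\Gamma$ is linear, and it is positive by \eqref{t1}. Since $\nu_\kappa$ is even and $Z_0$ is linear, $\Gamma(\chi)$ depends only on $\chi^{\rm ev}$. Fix a nonzero $\vartheta\geq0$ in $C_c^\infty(0,\infty)$, scaled so that $\int\vartheta(r)r^{-1-\kappa}dr=1$. Put $\Gamma_0=\Gamma(\vartheta(|\cdot|))$. The admissible function $\chi^{\rm ev}(u/|u|)\vartheta(|u|)$ has the same transform $\chi^{\rm ev}$ as $\chi$, so \eqref{t2} follows. By \eqref{t1}, $\Gamma_0$ is a uniform limit of continuous functions of $x$.

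Suppose that $\Gamma_0=0$. Then $\mE\vartheta(r|Z_0v|)\leq Cr^{\kappa+\delta_0}$ for $v\in SM$, and so $\mE|Z_0v|^{\kappa+\delta_0/2}<\infty$. Let $Z'$ be obtained by resampling the noise after time $n$. Then $(Z_0-Z_0')v=(Z_n-Z_n')\Phi_nv$ tends to $0$ in probability. By uniform integrability, its $\kappa$-th moment tends to $0$. But by Lemma \ref{non} and compactness of $SM$, this moment is at least $c\,\mE|\Phi_nv|^\kappa$, which is bounded below. Hence $\Gamma_0>0$.
\end{proof}

\begin{lemma}\label{bpos}
There is a continuous function $b(x,e)=b(x,-e)>0$ such that $\mE\psi(\eta_T)=bT+O(1)$ for integers $T\geq1$, uniformly in $x,e,y_0$.
\end{lemma}
\begin{proof}
Put $\eta^-_{n+1}=\Phi(n+1,n)\eta_n$ and $g_n=\eta_{n+1}-\eta^-_{n+1}$, so that $|g_n|\leq CN_n$. By \eqref{psi},
$$
\mE\psi(\eta_T)=\sum_{n<T}b_n(y_0),\qquad b_n(y_0)=\mE[\psi(\eta^-_{n+1}+g_n)-\psi(\eta^-_{n+1})],
$$
and the $b_n$ are uniformly bounded. If $\eta^-_{n+1}$ is changed by a vector $v$, the bracket changes by at most $2\min(\psi(g_n),\psi(v))\leq C(N_n|v|)^{\kappa/2}$. Remove $v=\Phi(n+1,j)\eta_j$, the contribution of the times before $j$. By \eqref{mom} and Theorem \ref{spec}(ii) with $p=\kappa/2$,
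$$
|b_n(y_0)-\mE b_{n-j}(y_j)|\leq Ce^{-c(n-j)} .
$$
Integrating against the invariant law of $y_t$ shows that the means of the $b_n$ converge exponentially fast to a limit $b$. Taking $j=\lfloor n/2\rfloor$ and using exponential ergodicity gives $|b_n-b|\leq Ce^{-cn}$. This proves the expansion and the continuity of $b$. Clearly $b\geq0$, and $b$ is even in $e$.

Suppose that $b=0$. By Fatou's lemma, the stationary solution $\eta_t^*=\int_{-\infty}^t\Phi(t,s)g(y_s)\,ds$ has $\mE\psi(\eta^*_0)<\infty$. Take two copies $\eta_0^*,\eta_0'$, conditionally independent given $y_0$, and run them with the same noise. Their difference at time $n$ is $\Phi_n(\eta_0^*-\eta'_0)$, so $\mE\psi(\eta_n^*-\eta_n')$ is constant. On the other hand $\psi(\eta_n^*-\eta_n')$ tends to $0$ in probability, and is dominated by the uniformly integrable family $\psi(\eta^*_n)+\psi(\eta_n')$. Hence $\eta_0^*=\eta_0'$, which means that $\eta^*_0=Y(y_0)$ for a measurable $Y$. This contradicts Lemma \ref{rig}(b).
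\end{proof}

From now on $\chi$ is a regularized logarithm. For $\beta\in(0,1]$ put
\begin{equation}\label{chi}
\ell(w)=\tfrac12\log\frac{|w|^2+\beta^2}{1+\beta^2},\qquad \chi(u)=\ell(e+u,0).
\end{equation}
Then $\|\chi\|_*\leq C\beta^{-3}$, and for $0<p\leq1$,
\begin{equation}\label{hol}
|\ell(w)-\ell(w')|\leq\log(1+|w-w'|/\beta)\leq C_p\beta^{-1}|w-w'|^p .
\end{equation}

\begin{proposition}\label{gain}
There are $\gamma>0$ and functions $K_\beta(x,e)\asymp1$ such that, for $\e,\beta\in(0,1]$ and integers $T\geq1$,
$$
|\mE\chi(\e\Sigma_T)-K_\beta T\e^\kappa|\leq C\e^\kappa+C\beta^{-3}T^2\e^{\kappa+\gamma}.
$$
If $d=1$, then as $\beta\to0$, $K_\beta$ converges uniformly to $K(x)=\frac\pi{2\kappa}\cot(\frac{\pi\kappa}2)\,\Gamma_0\,b$.
\end{proposition}
\begin{proof}
Write $\Sigma_n=S^-_{n+1}+Z_{n+1}\eta^-_{n+1}$, where $S^-_{n+1}$ is $\cF_{n+1}$-measurable and $|S_{n+1}-S^-_{n+1}|\leq CN_n$. Put
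$$
\Delta_n=\mE[\chi(\e\Sigma_{n+1})-\chi(\e\Sigma_n)\mid\cF_{n+1}]-\Gamma(\chi)\e^\kappa\big(\psi(\eta_{n+1})-\psi(\eta^-_{n+1})\big).
$$
Let $L=\e^{-\delta_0/2}$ and $\mathcal E_n=\{|S_{n+1}|+|\eta_{n+1}|+N_n\leq L\}$. By \eqref{mom}, $\mP(\mathcal E_n^c)\leq CTL^{-\kappa/2}$ for $n<T$.

On $\mathcal E_n$, deleting $S_{n+1}$ and $S_{n+1}^-$ from the arguments of $\chi$ costs $C\|\chi\|_*\e L$. Then \eqref{t1} gives
$$
|\Delta_n|\leq C\|\chi\|_*(\e L)^{\kappa+\delta_0}\leq C\|\chi\|_*\e^{\kappa+\delta_0/2}\quad\text{on }\mathcal E_n .
$$
Next take $p=\kappa(1-\delta_0/16)$. Since $|\Sigma_{n+1}-\Sigma_n|\leq CN_n(1+\|Z_{n+1}\|)$, we always have $|\Delta_n|\leq C\|\chi\|_*\e^pN_n$. By the Cauchy--Schwarz inequality,
$$
\mE[|\Delta_n|;\mathcal E_n^c]\leq C\|\chi\|_*\e^pT^{1/2}L^{-\kappa/4}=C\|\chi\|_*T^{1/2}\e^{\kappa+\kappa\delta_0/16}.
$$
Sum over $n<T$ and use Lemma \ref{bpos}. This proves the estimate with $K_\beta=b\,\Gamma(\chi)$ and $\gamma=\delta_0\min J/16$, once we know that $\Gamma(\chi)\asymp1$.

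For $|u|=1$ define $\phi\in(0,\pi)$ by $\cos\phi=\langle e,u\rangle(1+\beta^2)^{-1/2}$. Then $\chi(ru)=\log|1+r(1+\beta^2)^{-1/2}\exp(i\phi)|$. The classical integral
$$
\int_0^\infty\log|1+r\exp(i\phi)|\,r^{-1-\kappa}dr=\frac{\pi\cos\kappa\phi}{\kappa\sin\pi\kappa},
$$
used at $\phi$ and at $\pi-\phi$, gives
$$
\chi^{\rm ev}(u)=(1+\beta^2)^{-\kappa/2}\,\frac{\pi\cos(\kappa(\frac\pi2-\phi))}{2\kappa\sin\frac{\pi\kappa}2}.
$$
The cosine is at least $\cos\frac{\pi\kappa}2>0$. So \eqref{t2} gives $\Gamma(\chi)\asymp1$, uniformly in $\beta$. For $d=1$, $\phi$ tends to $0$ or $\pi$ as $\beta\to0$, which gives the limit $K$.
\end{proof}

\subsection{The coupled system on a time block}

We now compare \eqref{tan} with the frozen system. Take $|w_0|=1$, and put $\rho_t=|\zeta_t|/|w_t|$ and $\rho=\rho_0$. Let $e=\xi_0/|\xi_0|$, or a fixed unit vector if $\xi_0=0$. Frozen quantities refer to $(x_0,y_0,e)$. Among them is $A_t=\int_0^tF_x(x_0,y_s)e\,ds$.

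\begin{lemma}\label{block}
For each compact $\cX\subset\{\kappa>0\}$ there is $\alpha\in(0,1]$ with the following property. Let $0<p\leq1$, $0<a\leq p/12$, $T=\lceil\e^{-a}\rceil$ and $\beta=T^{-\alpha/4}$. Then for small $\e$, uniformly over initial data with $x_0$ in a compact subset of $\cX\cap\{\kappa>p\}$,
\begin{gather}
\mE\rho_T^p\leq\tfrac12\rho^p+CT^{1-\alpha/2}\e^p,\label{bA}\\
\big|\mE\log|w_T|-\mE\chi(\e A_T+\e\Sigma_T)\big|\leq C\beta^{-1}\rho^p+C\beta^{\alpha/2}T\e^p.\label{bB}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: freezing $x$.} Let $\tau$ be the first time at which $|x_t-x_0|=\e^{1/3}$. Since $T\leq2\e^{-1/12}$, $\mP(\tau\leq T)$ is smaller than any power of $\e$. Replace $x_t$ by $x_{t\wedge\tau}$ in the equations for $y$ and $w$. By $(\mathbf H_1)$ we can write
$$
G(x_{t\wedge\tau},y_t)-G(x_0,y_t)=\sum_iu^i_tV_i(y_t),\qquad|u_t|\leq C\e^{1/3}.
$$
Let $\mQ$ be the Girsanov measure under which $W_2(t)+\int_0^{t\wedge T}u_s\,ds$ is a Brownian motion. Its density is within $\e^{1/4}/2$ of $1$, outside an event whose probability under either measure is smaller than any power of $\e$. Consequently,
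\begin{equation}\label{tra}
|\mE X-\mE_\mQ X|\leq\e^{1/4}\mE_\mQ|X|+C\e^{10}
\end{equation}
for path functionals $X$ whose second moments, in the original and the modified system, are bounded by a fixed power of $1/\e$. This includes $\log|w_T|$, which is an It\^o process with bounded coefficients.

Under $\mQ$, $y$ solves \eqref{fro} at $x_0$. The process $w$ solves the equation of $\Psi$ with an additional drift $E_tw_t$, where $E_t$ is an adapted linear map and
\begin{equation}\label{per}
E_t(\xi,\zeta)=\e(F_x\xi,G_x\xi)(x_0,y_t)+O(\e^{4/3}|\xi|+\e^{1/3}|\zeta|).
\end{equation}
Indeed, the field $G(x_{t\wedge\tau},\cdot)-G(x_0,\cdot)-\sum u_t^iV_i$ vanishes at $y_t$ and has derivative $O(\e^{1/3})$. After time $T$ we continue with the frozen equation and the leading term of \eqref{per}.

\emph{Step 2: expansion.} Put $\tilde w_t=w_t-(e,0)$, so that $|\tilde w_0|\leq2\rho$. Variation of constants gives
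\begin{equation}\label{duh}
\tilde w_t=\Psi(t,0)\tilde w_0+\e(A_t+S_t,\eta_t)+R_t,\qquad
|R_t|\leq C\e^{1/3}\int_0^t\|\Psi(t,s)\|(|\tilde w_s|+\e)\,ds .
\end{equation}
For $s\in[j,j+1]$ and $t\geq s$ we have $\|\Psi(t,s)\|\leq CN_j\sup_{r\geq j+1}\|\Psi(r,j+1)\|$. Also, $\tilde w$ solves a linear equation with bounded coefficients and forcing $O(\e)$. So the conditional $L^2$ norm of $\sup_{[j,j+1]}|\tilde w|$, given $\cF_j$, is at most $C(|\tilde w_j|+\e)$. Conditioning on $\cF_{j+1}$ and then on $\cF_j$, we get from \eqref{mom}
$$
\mE_\mQ\sup_{t\leq T}|R_t|^p\leq CT\e^{p/3}\Big(\e^p+\mE_\mQ\sup_{t\leq T}|\tilde w_t|^p\Big).
$$
Since $T\e^{p/3}\leq CT^{-3}$, the last term can be absorbed in \eqref{duh}. With $B=\rho^p+T\e^p$ we obtain
\begin{equation}\label{rem}
\mE_\mQ\sup_{t\leq T}|\tilde w_t|^p\leq CB,\qquad \mE_\mQ\sup_{t\leq T}|R_t|^p\leq CT^{-3}B .
\end{equation}
In particular,
\begin{equation}\label{end}
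\mE_\mQ|\tilde w_T-(\e A_T+\e\Sigma_T,0)|^p\leq C(\rho^p+\e^p),\qquad
\mE_\mQ|\zeta_T|^p\leq C(T^{-3}\rho^p+\e^p).
\end{equation}

\emph{Step 3: the norm rarely becomes small.} Let $I=\inf_{t\geq0}|\Psi(t,0)w_0|$. The maps $\Psi(t,0)$ are invertible, and $|\Psi(t,0)w_0|\to|\xi_0+Z_0\zeta_0|$. By Lemma \ref{non}, $I>0$ with positive probability. By continuity and compactness there is $r_0\in(0,\frac14]$, depending only on $\cX$, with $\mE_\mQ I\geq4r_0$. As $I\leq1$, this gives $\mQ(I>2r_0)\geq2r_0$. By \eqref{duh} and \eqref{rem}, $\sup_{t\leq T}|w_t-\Psi(t,0)w_0|\to0$ in probability, uniformly. Hence $\mQ(\inf_{t\leq T}|w_t|>r_0)\geq r_0$ for small $\e$.

This argument uses only \eqref{per}, so it applies conditionally after any stopping time. Apply it at the successive hitting times of the levels $r_0^j/2$, $j\geq0$. By \eqref{rem}, the level $\frac12$ is reached before $T$ with probability at most $CB$. So, with $\alpha\in(0,1]$ depending only on $r_0$,
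\begin{equation}\label{esc}
\mQ(|w_T|\leq r)\leq Cr^\alpha B,\qquad 0<r\leq\tfrac12 .
\end{equation}

\emph{Step 4: conclusion.} We have $\rho_T^p\leq T^{1/2}|\zeta_T|^p+\mathbf 1\{|w_T|\leq T^{-1/2}\}$. So \eqref{end}, \eqref{esc} and \eqref{tra} give \eqref{bA}.

The difference $|\log|w|-\ell(w)|$ is at most $C\beta\min(1,||w|-1|)$ when $|w|\geq\sqrt\beta$. Otherwise it is at most $1+\log(\sqrt\beta/|w|)$. By \eqref{rem} and \eqref{esc}, its $\mQ$-expectation at $w_T$ is at most $C\beta^{\alpha/2}B$. By \eqref{hol} and \eqref{end},
$$
\mE_\mQ|\ell(w_T)-\chi(\e A_T+\e\Sigma_T)|\leq C\beta^{-1}(\rho^p+\e^p).
$$
Finally $\mE_\mQ|\log|w_T||\leq CB$, again by \eqref{rem} and \eqref{esc}. Now \eqref{tra} gives \eqref{bB}.
\end{proof}

\subsection{The threshold for chaos}

Let $\cD$ be the drift of $\log|w_t|$. It is a function of $(x,y,w/|w|)$, bounded uniformly in $\e$. By the Furstenberg--Khasminskii formula \cite{A}, the process $(x_t,y_t,w_t/|w_t|)$ has an invariant probability $\sm$, with marginal $\mu^\e$, such that
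$$
\e\lambda^\e=\int\cD\,d\sm .
$$
Let $\phi$ be a Lipschitz function on $\mT^d$, and let $T\leq1/\e$. For the process started from $\sm$, stationarity gives
\begin{equation}\label{loc}
\int\phi\,\cD\,d\sm=T^{-1}\mE[\phi(x_0)\log|w_T|]+O\big({\rm Lip}(\phi)\sqrt{\e T}\big).
\end{equation}

\begin{lemma}\label{level}
For each $k\in(0,1)$ there are $\delta\in(0,\min(k,1-k)/8)$ and $\beta=\beta(\e)\to0$ with the following property. For every Lipschitz $\phi\geq0$ supported in $\{\kappa\geq k-\delta\}$,
$$
\int\phi\,\cD\,d\sm=(1+o(1))\int_{\kappa\leq(1+k)/2}\phi\,K_\beta\,\e^{\kappa}\,d\sm+O\big(\e^{k+2\delta}+{\rm Lip}(\phi)\,\e^{3/8}\big).
$$
\end{lemma}
\begin{proof}
Take $\alpha$ from Lemma \ref{block} for $\cX=\{\kappa\geq k/2\}$, and $\gamma$ from Proposition \ref{gain} for $J=[k/2,(1+k)/2]$. Put
$$
a=\min\Big(\frac k{24},\frac\gamma4,\frac{1-k}4\Big),\qquad\delta=\frac{a\alpha^2}{32},\qquad p=k-2\delta,
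$$
and let $T,\beta$ be as in Lemma \ref{block}. Then $\beta\leq\beta^{\alpha/2}\leq\e^{4\delta}$. Stationarity and \eqref{bA} give
\begin{equation}\label{apr}
\int\phi\,\rho^p\,d\sm\leq C\beta^2T\e^p+C\,{\rm Lip}(\phi)\sqrt{\e T}.
\end{equation}
By \eqref{loc} and \eqref{bB} we may therefore replace $\cD$ by $T^{-1}\mE\chi(\e A_T+\e\Sigma_T)$, within the stated error.

By \eqref{hol}, deleting $A_T$ costs $C\beta^{-1}\e$. Where $\kappa>(1+k)/2$, \eqref{hol} and \eqref{mom} give $T^{-1}|\mE\chi(\e\Sigma_T)|\leq C\beta^{-1}\e^{k+(1-k)/3}$. Both errors are $O(\e^{k+2\delta})$. Where $\kappa\leq(1+k)/2$, Proposition \ref{gain} gives $T^{-1}\mE\chi(\e\Sigma_T)=(1+o(1))K_\beta\e^\kappa$, because $\beta^{-3}T\e^\gamma\leq T^2\e^\gamma\to0$.
\end{proof}

The points at which the fast exponent is nonnegative need a separate argument.

\begin{lemma}\label{zero}
Let $\kappa(x^*)=0$ and $0<q<\frac14$. Then $x^*$ has a neighbourhood $O$ such that $\int\phi\,\cD\,d\sm\geq c_\phi\e^q$ for small $\e$, for every nonzero Lipschitz $\phi\geq0$ supported in $O$.
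\end{lemma}
\begin{proof}
We first prove two claims about the system frozen at $x^*$. Note that $\Lambda_{x^*}(q)>0$ and $\lambda(x^*)\geq0$.

\emph{Claim 1. If $\varsigma\geq0$ and $|v|+\varsigma=1$, then $\sup_t\mE|\Phi_tv+\varsigma\eta_t|^q=\infty$.}
This is clear for $\varsigma=0$. If it fails for some $\varsigma>0$, the Krylov--Bogoliubov argument gives an invariant law for this process on $TM$ with a finite $q$-th moment. Take two stationary copies, conditionally independent given $y_0$ and driven by the same noise. The $q$-th moment of their difference is bounded. It is also at least $c\exp(t\Lambda_{x^*}(q))$ times its initial value. So the copies coincide, which contradicts Lemma \ref{rig}(b).

\emph{Claim 2. If $\zeta_0\neq0$, then $\sup_t\mE\log|\Psi(t,0)w_0|=\infty$.}
For $\lambda(x^*)>0$ this follows from Theorem \ref{spec}(iv). Let $\lambda(x^*)=0$ and suppose that the claim fails. Then $\mE\log(|w_t|/|\zeta_t|)$ is bounded. So the Feller process $(v_t,u_t)=(\zeta_t,\xi_t)/|\zeta_t|$ has an invariant law. Take two stationary copies, conditionally independent given $v_0$ and driven by the same noise. Then $u_t-u_t'=(u_0-u_0')/|\Phi_tv_0|$ is tight. By Theorem \ref{spec}(iv), $\mP(|\Phi_tv|<r)\to\frac12$ for every $v\in SM$ and $r>0$. Hence $u_0=u_0'$, that is, $u_0=U(v_0)$. This contradicts Lemma \ref{rig}(a).

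Return to \eqref{tan}, and put $\mathcal L_t=\log|w_t|+\rho_t^q$. Suppose that $\e,\rho\to0$, that $x_0\to x^*$, and that $y_0$, $e$, $v=\zeta_0/(\rho+\e)$ and $\varsigma=\e/(\rho+\e)$ converge. Then $\rho_t/(\rho+\e)\to|\Phi_tv+\varsigma\eta_t|$ in probability for fixed $t$. Claim 1, Fatou's lemma and compactness give finitely many times $t\geq1$ with the following property: whenever $\e,\rho$ and $|x_0-x^*|$ are small, one of them satisfies $\mE\rho_t^q\geq2(\rho+\e)^q$. At these times $\mE|\log|w_t||\leq C(\rho+\e)$. So there is $r_1>0$ such that
\begin{equation}\label{step}
\mE\mathcal L_t-\mathcal L_0\geq\tfrac12\e^q
\end{equation}
when $\rho\leq r_1$. On the compact set $\rho\geq r_1$, Claim 2 and continuity give finitely many times $t\geq1$, one of which satisfies $\mE\log|w_t|\geq2$. Thus \eqref{step} holds for small $\e$ and all data with $x_0$ in a neighbourhood $O'$ of $x^*$. The step length $t$ is bounded and can be chosen as a measurable function of the data.

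Let $O$ be a neighbourhood of $x^*$ with closure in $O'$, and let $T=\e^{-1/4}$. Starting from $O$, the probability that $x$ leaves $O'$ before time $2T$ is smaller than any power of $\e$. Concatenate the steps \eqref{step} until time $T$ is passed. There are at least $cT$ of them, and $\cD$ and $\rho_t$ are bounded. Hence $\mE\log|w_T|\geq cT\e^q-C$. Now apply \eqref{loc}.
\end{proof}

We can now prove the main result.

\begin{theorem}[Threshold for chaos]\label{main}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$, and let $\e\to0$.
\begin{enumerate}[(i)]
\item If $\kappa_*<1$, then $\lambda^\e>0$ for small $\e$, and
$$
\frac{\log\lambda^\e}{\log(1/\e)}\to1-\kappa_* .
$$
\item If $0<\kappa_*<1$, then $\lambda^\e\asymp\int\e^{\kappa(x)-1}d\mu^\e$. If also $d=1$, there is a continuous function $K>0$ on $\mT^1$ such that
$$
\lambda^\e=(1+o(1))\int K(x)\,\e^{\kappa(x)-1}d\mu^\e .
$$
\item If $\kappa_*>1$, then $\lambda^\e$ is bounded, and its limit points lie between the smallest and the largest Lyapunov exponent of the averaged equation. It converges to the largest one if $d=1$, and more generally if the linearized averaged equation has a unique invariant law on $\mT^d\times\mR P^{d-1}$.
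\end{enumerate}
\end{theorem}
\begin{proof}
(ii) Apply Lemma \ref{level} with $k=\kappa_*$ and $\phi=1$. Since $\bar\mu$ has full support, $\liminf_\e\mu^\e(\kappa<\kappa_*+\delta')>0$ for every $\delta'>0$. So $\int\e^\kappa d\mu^\e=\e^{\kappa_*+o(1)}$. The error term and the region $\kappa>(1+k)/2$ are therefore negligible. Both assertions follow from Proposition \ref{gain}, with $K$ extended continuously and positively to that region.

(i) For $\kappa_*>0$ this follows from (ii). Let $\kappa_*=0$ and $0<q<\frac14$. Cover $\mT^d$ by three kinds of open sets: the neighbourhoods of Lemma \ref{zero}; the sets $\{|\kappa-k|<\delta(k)\}$ with $0<k\leq\frac13$; and the set $\{\kappa>\frac13\}$. Take a finite smooth partition of unity subordinate to this cover. For a nonzero member $\phi$, Lemmas \ref{zero} and \ref{level} bound $\int\phi\,\cD\,d\sm$ from below by, respectively,
$$
c\e^q,\qquad c\e^{k+\delta}-C\e^{k+2\delta}-C\e^{3/8}\geq-C\e^{3/8},\qquad -C\e^{1/3}.
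$$
The first kind occurs, since the other sets contain no zero of $\kappa$. Hence $c\e^q\leq\e\lambda^\e\leq C$, and $q$ is arbitrarily small.

(iii) Fix $q\in(1,\min(2,\kappa_*))$. Use Lemma \ref{block} with $\cX=\mT^d$, $p=1$, and $a$ so small that $\beta^{-2}(\e T)^{q-1}\to0$. As in \eqref{apr}, $\int\rho\,d\sm\leq C\beta^2T\e$. By Minkowski's inequality, $\mE|A_T+\Sigma_T|^q\leq CT^q$.

Let $\Xi(x,y)$ be a smooth solution of the Poisson equation for \eqref{fro} with right side $\bar F-F$. Then
$$
\mE\int_0^TF(x,y_t)\,dt=T\bar F(x)+\Xi(x,y_0)-\mE\,\Xi(x,y_T).
$$
Differentiate in the direction $e$ and use \eqref{mom}. This gives
\begin{equation}\label{mean}
\mE(A_T+\Sigma_T)=T\bar F'(x)e+O(1).
\end{equation}
Also $\chi(u)=\langle e,u\rangle/(1+\beta^2)+O(\beta^{-2}|u|^q)$. So \eqref{loc} and \eqref{bB} yield
\begin{equation}\label{fk}
\lambda^\e=\int\langle e,\bar F'(x)e\rangle\,d\sm+o(1).
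\end{equation}

It remains to identify the limit laws of $(x,e)$ under $\sm$. Let $\phi$ be smooth on $\mT^d\times\mR^d$, and put $n_t=\xi_t/|w_t|$. Then $\phi(x_T,n_T)-\phi(x_0,n_0)$ equals
$$
[\phi(x_T,n_0)-\phi(x_0,n_0)]+[\phi(x_0,n_T)-\phi(x_0,n_0)]+O(|x_T-x_0|\,|n_T-n_0|).
$$
We compute stationary means up to errors $o(\e T)$. By It\^o's formula, \eqref{tra} and the ergodicity of \eqref{fro}, the first bracket contributes $\e T\int(\bar F\cdot\nabla_x+\frac{\sigma^2}2\Delta_x)\phi(x,e)\,d\sm$. The function $w\mapsto\phi(x_0,\xi/|w|)$ is bounded, and smooth near $(e,0)$. At $(e+u,0)+w'$ it differs from its first order expansion in $u$ by at most $C(|u|^q+|w'|)$. So by \eqref{end}, \eqref{tra} and \eqref{mean}, the second bracket contributes
$$
\e T\int\big(\bar F'e-\langle e,\bar F'e\rangle e\big)\cdot\nabla_e\phi(x,e)\,d\sm .
$$
The last term contributes $O(\e^{4/3}T)$, by Step 1 of Lemma \ref{block} and \eqref{rem}.

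The total mean is zero. Hence every limit law annihilates the generator of the direction process of the averaged equation, and is invariant for it \cite[Theorem 4.9.17]{EK}. By the Furstenberg--Khasminskii formula, every limit of \eqref{fk} is an average of Lyapunov exponents of the averaged equation. It is the largest exponent when the invariant law on the projective bundle is unique.
\end{proof}

Proposition \ref{top} now gives a statement with no assumption on any exponent.

\begin{corollary}\label{cor}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$. If $M$ has positive first Betti number, for instance if $M=\mT^m$ with $m\geq2$, then there is $c>0$ such that $\lambda^\e\geq\e^{-c}$ for all small $\e$.
\end{corollary}

\section{Slow manifolds and filters in the chaotic regime}\label{fil}

In this section we deduce two obstructions to reduction. They apply whenever $\lambda^\e>0$, and hence for all small $\e$ if $\kappa_*<1$.

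\subsection{Nonexistence of a slow manifold}

Let $\mathcal N$ be the set of $(\omega,z)$ at which $E^u$ is not contained in $\{0\}\times T_yM$.

\begin{lemma}\label{vert}
If $(\mathbf H_1)$--$(\mathbf H_3)$ hold and $\lambda^\e>0$, then $\mathbf P(\mathcal N)>0$.
\end{lemma}
\begin{proof}
Suppose not. Recall that $E^u$ is invariant and independent of the future noise. So there are deterministic data $x_0,y_0$ and $w_0=(0,v)\neq0$ from which $\xi_t\equiv0$ a.s. By \eqref{tan}, $F_y(x_t,y_t)\zeta_t\equiv0$, where $\zeta$ solves the homogeneous fast linearization along $x_t$. On bounded time intervals there is an equivalent measure under which $x$ is a Brownian motion independent of $W_2$. So the identity holds for almost every prescribed path $x_\cdot$ from $x_0$. By continuity it holds for the constant path. Then $(\mathbf H_2)$ gives $F_y(x_0,\cdot)\equiv0$, and $U=0$ violates $(\mathbf H_3)$(a).
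\end{proof}

\begin{theorem}[No measurable slow manifold]\label{nog}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$, $d=1$ and $\lambda^\e>0$. Then \eqref{sys} has no measurable slow manifold.
\end{theorem}
\begin{proof}
Suppose that $H$ is one, and use the partition of Theorem \ref{ly}. Fix a typical $\omega$ for which $\mathcal N$ has positive $\mu^\e_\omega$-mass. Consider a typical element whose conditional measure charges $\mathcal N$. Its intersection with $\mathcal N$ and the graph of $H(\omega,\cdot)$ has positive volume in $\mathcal W$. The coordinate $x$ is a submersion there, so this intersection projects onto a subset of $\mT^1$ of positive length. Disjoint subsets of a graph have disjoint projections. Hence there are only countably many such elements, and one of them has positive $\mu^\e_\omega$-mass.

Its conditional measure has no atoms. So the measure $\mP(d\omega)\mu^\e_\omega(dz)\mu_\omega^\e(dz')$ charges the pairs $z\neq z'$ whose distance tends to $0$ as $t\to-\infty$. This measure is invariant, which contradicts Poincar\'e recurrence.
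\end{proof}

\subsection{Nonlinear filtering problems}

Let $h$ be a Lipschitz map from $\mT^d\times M$ to a separable Hilbert space. Let $W_3$ be an independent cylindrical Brownian motion on that space. Start \eqref{sys} from the law $\mu^\e$, and as in \cite{Q} observe
$$
r_t=W_3(t)+\int_0^th(x_s,y_s)\,ds .
$$
We also give the observer both driving noises, and put $\mathcal R_t=\sigma(r_s,W_1(s),W_2(s):0\leq s\leq t)$. Only the initial state of the signal is then unknown. A synchronizing reduced system would predict that the filtering error tends to zero.

\begin{theorem}[The filtering error does not vanish]\label{nof}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$ and $\lambda^\e>0$. There is $c_{\e,h}>0$ such that
$$
\mE\operatorname{dist}(x_t,\hat x_t)^2\geq c_{\e,h}
$$
for every $t\geq0$ and every $\mathcal R_t$-measurable estimator $\hat x_t$.
\end{theorem}
\begin{proof}
Realize the signal as the two-sided stationary solution $z_t$ under $\mathbf P$, and extend $r$ to negative times. Let $\mathcal G$ be generated by $\omega$ and $(r_s)_{s\leq0}$. By stationarity it suffices to show that $x_0$ is not a.s.\ equal to a $\mathcal G$-measurable variable.

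Condition on an element of the partition in Theorem \ref{ly}; this fixes $\omega$. Any two of its points satisfy $\int_{-\infty}^0\|h(z_s)-h(z_s')\|^2ds<\infty$. By the Cameron--Martin theorem, the corresponding laws of $(r_s)_{s\leq0}$ are equivalent. By Bayes' formula, the law of $z_0$ given this element and $\mathcal G$ is equivalent to the conditional measure on the element. By Lemma \ref{vert} and absolute continuity, with positive probability $x$ is not constant under that measure. So $x_0$ is not determined by $\mathcal G$.
\end{proof}

\begin{remark}
When $W_1$ and $W_2$ are hidden, the filter depends only on the law of a single trajectory. Its convergence to the averaged filter on bounded time intervals, as in \cite{INPY}, is compatible with our results. We make no claim about the size of $c_{\e,h}$.
\end{remark}

\section{Examples}\label{exa}

In all three examples $d=1$.

\begin{example}[Multiplicative noise]\label{ex1}
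Let $M=\mT^2$. Use the eight noise fields $a_n\cos(n\cdot y)\,n$ and $a_n\sin(n\cdot y)\,n$, where $a_n=1$ for $n=(1,0),(0,1)$ and $a_n=\frac12$ for $n=(1,\pm1)$. For a constant $b_0>0$ take
$$
F=b_0(\cos y_1-\sin x),\qquad G=b_0(\cos x,\sin x).
$$
At $(y,v)$ the lifted fields span all the vectors $(n,0)$ and $(0,(n\cdot v)n)$. So Remark \ref{ell} gives $(\mathbf H_1)$--$(\mathbf H_3)$.

The It\^o correction vanishes, and $\zeta_t=\Phi_tv$ solves $d\zeta=\sum_na_n(n\cdot\zeta)\,n\,dB^n$ with independent Brownian motions $B^n$. For $|v|=1$,
$$
\sum_na_n^2(n\cdot v)^4=\tfrac32,\qquad \sum_na_n^2|n|^2(n\cdot v)^2=2 .
$$
So $\log|\Phi_tv|$ is a Brownian motion with variance $\frac32t$ and drift $-\frac12$. Hence $\Lambda_x(p)=\frac34p^2-\frac12p$ and $\kappa\equiv\frac23$. The fast exponent is $-\frac12$. The averaged drift is $-b_0\sin x$, and $\bar\mu$ has density proportional to $\exp(2b_0\sigma^{-2}\cos x)$. So the averaged exponent $-b_0\int\cos x\,d\bar\mu$ is negative too. Nevertheless, by Theorem \ref{main}(ii),
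$$
\lim_{\e\to0}\e^{1/3}\lambda^\e=\int K\,d\bar\mu\in(0,\infty).
$$

We now put this system in the form of \cite{Q}. Let $x\in\mR$ and $Y=(\exp(iy_1),\exp(iy_2))\in\mathbb C^2=\mR^4$. Since $\sum a_n^2nn^{\top}=\frac32I$, It\^o's formula gives
$$
dx=b_0(\operatorname{Re}Y_1-\sin x)\,dt+\sigma\,dW_1,\qquad
dY=\tfrac1\e\big(-\tfrac34Y+b_0\tilde G(x,Y)\big)dt+\tfrac1{\sqrt\e}\sigma_2(Y)\,dW_2 .
$$
Here $\tilde G=(iY_1\cos x,\,iY_2\sin x)$ on the torus. Extend $\tilde G$ and $\sigma_2$ smoothly to $\mR^4$, with compact support in $Y\neq0$ and period $2\pi$ in $x$. For small $b_0$, the four hypotheses of \cite[Theorem 4.3]{Q} hold with $A=0$ and $B=-\frac34I$. The only change is that $\sigma_2$ depends on $Y$.

The conclusion of that theorem is a random graph $Y=H(\omega,x)$ with a deterministic Lipschitz constant. The solution from any $z_0$ approaches it at the rate $Ce^{-ct}(|z_0|+R(\omega))$, with $R$ finite. This is impossible here for small $\e$. Indeed, take $z_0$ with law $\mu^\e$. Apply the bound to $z_0+(2\pi j,0)$, where $x_t+2\pi j\in[0,2\pi)$, so that $|j|\leq C(1+t+|W_1(t)|)$. It follows that $|Y_t-H(\theta_t\omega,x_t\bmod2\pi)|\to0$ in probability. So $\mu_\omega^\e$ is carried by the graph of $H(\omega,\cdot)$ over $[0,2\pi]$. As $\mu^\e(x=0)=0$, this contradicts Theorem \ref{nog}.
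\end{example}

\begin{example}[Additive noise]\label{ex2}
Let $M=\mT^2$, $V_i=\sigma\partial_{y_i}$, $F=-\partial_x\mathcal U$ and $G=-\nabla_y\mathcal U$, where
$$
\mathcal U(x,y)=-(2+\cos x)\cos y_1-(2+\sin x)\cos y_2-\cos(y_1+y_2).
$$
For fixed $x$, the matrices $G_y(x,y)$ have mean zero in $y$ and span the symmetric matrices. By analyticity, their $y$-derivatives of positive order at any point span the same space. This gives the H\"ormander condition. Their convex hull contains a neighbourhood of $0$ in the symmetric matrices. In the associated control system $y$ can be moved freely, so rapid switching steers any direction close to any other. The support theorem gives $(\mathbf H_2)$.

In $(\mathbf H_3)$, $U$ and $Y$ must be independent of $y$. Then $\hat GU$ and $[G,Y]$ are even in $y$, whereas $F_y$ and $G_x$ are odd in $y$ and not identically zero. So $(\mathbf H_3)$ holds, and Corollary \ref{cor} gives $\lambda^\e\to\infty$ for every $\sigma\neq0$.
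\end{example}

\begin{example}[The other side of the threshold]
Let $M=S^2$. As noise fields take the gradients of the three coordinate functions and the three rotation fields $R_1,R_2,R_3$. Let $G=R_1\cos x+R_2\sin x$, and let $F(x,\cdot)$ be nonconstant for each $x$. The M\"obius group acts transitively on $T^\circ S^2$, so Remark \ref{ell} applies. Here $\log|\Phi_tv|$ is a standard Brownian motion with drift $-1$, so $\kappa\equiv2$. By Theorem \ref{main}(iii), $\lambda^\e$ converges to the exponent of the averaged equation.
\end{example}

\section{Conclusions}\label{con}

For nondegenerate systems \eqref{sys}, a negative fast Lyapunov exponent does not make the reduced dynamics faithful. The deciding quantity is the first moment exponent $\max_x\Lambda_x(1)$. If it is negative, the top exponent is governed by the averaged equation. If it is positive, as it always is on tori, the top exponent tends to $+\infty$ as the time scales separate. In particular, the reduction theorem of \cite{Q} has no general extension to multiplicative noise.

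We have not treated the critical case $\kappa_*=1$ or noncompact fast spaces, and Theorem \ref{nog} is proved for one slow variable only.

\section{Appendix}\label{app}

\noindent\textbf{Proof of Theorem \ref{spec}.}
(i) In the coordinates $(v/|v|,\log|v|)$, the lifted fields do not depend on the second coordinate. So H\"ormander's condition holds uniformly. By the Malliavin calculus estimates of \cite{KS}, $(v_t,\log|\Phi_tv|)$ has a smooth density for each $t>0$. This density and its derivatives decay faster than exponentially in the second variable, uniformly in $(x,v)$. The law is continuous in $(x,v)$, and hence so is the density. Thus $P_s$ has a jointly continuous kernel, entire in $s$. An integration by parts in the second variable gives the decay in $\operatorname{Im}s$.

(ii) For real $p$, $P_p$ is the time one map of a strongly continuous positive semigroup on $C(SM)$. This semigroup is compact for $t>0$, and irreducible by $(\mathbf H_2)$. The Perron--Frobenius theory of such semigroups \cite{N} gives an algebraically simple, strictly dominant eigenvalue, a strictly positive eigenfunction and an eigenmeasure of full support. Both are even, since $P_p$ commutes with $v\mapsto-v$. Perturbation theory for a simple eigenvalue gives continuity, local uniformity and analyticity in $p$.

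(iii) Otherwise $P_{p+i\tau}$ has an eigenfunction $\phi$ whose eigenvalue has modulus $e^{\Lambda_x(p)}$. Then $e^{\Lambda_x(p)}|\phi|\leq P_p|\phi|$, and integration against $\nu_p$ forces equality. So $|\phi|$ is a positive multiple of $\psi_p$, and $|\Phi_1v|^{i\tau}\phi(v_1)/|\phi(v_1)|$ is a.s.\ constant. This is impossible, because $(v_1,\log|\Phi_1v|)$ has a density.

(iv) $\Lambda_x$ is convex by H\"older's inequality. If it were linear, $P_{i\tau}$ would have an eigenvalue of modulus one for small $\tau$, contrary to (iii). Being analytic, it is strictly convex. Since $\int_M|\det\Phi_t|\,dy={\rm vol}(M)$, we have $\Lambda_x(m)\geq0$.

By (ii) with $p=0$ and hypoellipticity, the Poisson equation on $SM$ has smooth solutions. Hence $\log|\Phi_tv|=\lambda(x)t+\phi(v)-\phi(v_t)+\mathcal M_t$, with $\phi$ smooth. Here $\mathcal M$ is a martingale whose quadratic variation is the time integral of a smooth function of $v_t$. This function is not identically zero, since otherwise $\log|\Phi_1v|$ would be a function of $v_1$. The ergodic theorem and the martingale central limit theorem give the last assertions.\qed

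\medskip
\noindent\textbf{Proof of Lemma \ref{rig}.}
(a) Suppose that $U$ exists. Let $\vartheta$ be the indicator of $\{|U|\leq L\}\subset SM$. The transition densities are bounded, so for large $L$ we have $\mE_v\vartheta(v_1)>0$ for every starting point $v$. For $\nu_0$-a.e.\ $v$,
$$
U(v)\,\mE_v\vartheta(v_1)=\mE_v\Big[\vartheta(v_1)\Big(|\Phi_1v|\,U(v_1)-\int_0^1f(y_s)\Phi_sv\,ds\Big)\Big].
$$
Each expectation involves bounded functions of the nondegenerate variable $v_1$, multiplied by smooth Wiener functionals that depend smoothly on $v$. By Malliavin integration by parts \cite{KS}, both are smooth in $v$. So $U$ has a smooth version. By stationarity this version satisfies the assumed identity. By continuity and the full support of $\nu_0$, it does so from every starting point. It\^o's formula then gives $\hat V_iU=0$ and $\hat GU(v)=F_yv$, contrary to $(\mathbf H_3)$(a).

(b) Let $\vartheta$ be the indicator of $\{|Y|\leq L\}$. In the same way, the identity
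$$
Y(y)\,\mE_y\vartheta(y_1)=\mE_y\big[\vartheta(y_1)\Phi_1^{-1}(Y(y_1)-\eta_1)\big]
$$
shows that $Y$ has a smooth version, which satisfies the assumed identity from every $y$. That identity says that $\Phi_t^{-1}Y(y_t)$ has differential $\Phi_t^{-1}g(y_t)\,dt$. By It\^o's formula, this differential is
$$
\Phi_t^{-1}\Big([G,Y](y_t)\,dt+\sum_i[V_i,Y](y_t)\circ dW_2^i\Big).
$$
Hence $[V_i,Y]=0$ and $[G,Y]=g$, contrary to $(\mathbf H_3)$(b).\qed

\end{document}
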